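# Concave Points of Log-Concave Distributions and the Tractability Limit of Partial Sample Average Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we determine where a log-concave distribution function $F$ is concave. We apply the answer to the partial sample average approximation (PSAA) of chance constraints with an independent random right-hand side. We prove that if $F$ is concave and positive near one point, then it is concave on the whole orthant above that point. When $F$ is $C^3$ and the density is $e^{-V}$ with $\nabla^2V\succ0$, the minimal such points are exactly the maximizers of the positively weighted geometric means of the partial derivatives of $F$. For nondegenerate normal distributions, this solves a problem raised by Cheng, Gicquel and Lisser. The set of concave points need not be convex. Nevertheless, $F$ agrees on it with a concave minorant, which gives a safe convex version of PSAA. Suppose further that the right-hand side is strongly log-concave and log-smooth, and that the constraint functions are concave, bounded and Lipschitz on a compact convex domain. Then a randomized algorithm attains the probability guaranteed by this minorant up to $\varepsilon$, in oracle time polynomial in the dimensions, the bounds on the data and $1/\varepsilon$. Raising the minorant at a single rational point makes the guarantee NP-hard to meet.

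## 1 Introduction

This paper is concerned with chance constrained problems of the form

$$\min\quad f(x)\tag{1a}$$
$$(CCP)\qquad \text{s.t.}\quad p(x):=\mathbb P\{g_j(x,\xi)\ge\zeta_j,\ j=1,\dots,m\}\ge1-\eta\tag{1b}$$
$$x\in X,\tag{1c}$$

where $X\subset\mathbb R^n$ and $f$ are convex, $\eta\in(0,1)$, and the components of $g=(g_1,\dots,g_m)$ are concave in $x$ and measurable in $\xi$. The random vectors $\xi$ and $\zeta$ are independent. The law of $\xi$ is arbitrary, and $F$ denotes the distribution function of $\zeta$.

If $\xi$ is absent and $\zeta$ is log-concave, then $\log F$ is concave by Prékopa's theorem [17], and (1) is a convex problem. In general, $p(x)$ is an average of values of $F$, and averaging destroys log-concavity. Three responses have been developed. Safe convex approximations [15] give up some feasible points. Sampling methods [7, 14] give either conservative solutions or mixed integer programs. Eventual convexity results [10, 12, 21, 22] prove convexity at high probability levels under structural assumptions on the laws and the constraints.

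Cheng, Gicquel and Lisser [8] proposed to sample $\xi$ only and to keep $F$ exact. The convexity of their method, PSAA, depends on the concavity of $F$ itself. They called $z$ a *concave point* if $F$ is concave on the orthant above $z$, and listed the minimal concave points of several univariate laws. They left open how to find them in higher dimensions, even for the normal law. For that law, theorems of Prékopa [18] and Ehrhard [9] give sufficient conditions. We know of no earlier characterization.

We solve this problem and determine how far it carries PSAA. Our results are as follows.

1. For every log-concave law, being a concave point is a local property (Theorem 2). If $F$ is $C^3$ and $F(z)>0$, it is decided by the Hessian at $z$ alone. This test also covers multivariate Student laws (Theorem 1).
2. If $F$ is $C^3$ and the density is $e^{-V}$ with $\nabla^2V\succ0$, the minimal concave points are the solutions of an explicit family of concave maximization problems (Theorem 3).
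3. For every log-concave law, some concave function $\hat F\le F$ equals $F$ at all concave points simultaneously (Theorem 4). This gives a safe convex PSAA and a Brunn–Minkowski type inequality (Theorem 5).
4. If $\nabla^2V$ is bounded above and below and the data are bounded and Lipschitz, the guarantee given by $\hat F$ is attainable up to $\varepsilon$ by a randomized algorithm. Its time is polynomial in the dimensions, these bounds and $1/\varepsilon$ (Theorem 7). No larger guarantee of the same form is attainable in this way unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 8).

Section 2 recalls PSAA and the tools we use. Section 3 proves the local characterization, and Section 4 derives the structural results. Section 5 treats complexity. Examples appear in Section 6, and Section 7 concludes.

## 2 PSAA method and concave points

By independence, $p(x)=\mathbb E\,F(g(x,\xi))$. Given samples $\hat\xi^1,\dots,\hat\xi^N$, PSAA replaces (1b) by

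$$p_N(x):=\frac1N\sum_{t=1}^NF(g(x,\hat\xi^t))\ge1-\eta.\tag{2}$$

This is (1b) for the empirical law of $\xi$, so our statements about $p$ also apply to $p_N$. We call the vectors $g(x,\xi)$ the *scenario values* at $x$. Inequalities between vectors are componentwise, and $\mathbf 1$ is the vector of ones.

**Definition 1** ([8]) A point $z\in\mathbb R^m$ is a *concave point* if $F$ is concave on $z+\mathbb R^m_+$. The set of concave points is denoted by $\mathcal C$. A concave point $z$ is *minimal* if no other $y\in\mathcal C$ satisfies $y\le z$.

Clearly $\mathcal C+\mathbb R^m_+=\mathcal C$. Theorem 3 of [8] shows that (2) is convex if, for each $t$, one concave point lies below $g(x,\hat\xi^t)$ for all $x\in X$. Theorem 4 of [8] treats a scalar variable uniform on $[L,U]$ by replacing $F$ with $\min\{1,(z-L)/(U-L)\}$.

For a normal vector with standard marginals, Prékopa [18] proved that $\sqrt{m-1}\,\mathbf 1\in\mathcal C$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Ehrhard's inequality [9] makes $\Phi^{-1}\circ F$ concave, so $\mathcal C$ also contains $\{F\ge1/2\}$. Neither condition is necessary.

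When $F$ is smooth, we write $F_i=\partial F/\partial z_i$, $H=\nabla^2F$ and

$$T_y(z)=F(y)+\nabla F(y)^T(z-y).$$

We use two standard facts.

**(F1)** Each $F_i$ is nonnegative and nondecreasing in $z_j$ for $j\ne i$. Hence $H$ has nonnegative off-diagonal entries. By the Perron–Frobenius theorem, its largest eigenvalue has a nonnegative eigenvector. If the off-diagonal entries are positive, this eigenvalue is simple, its eigenvector is positive, and no other eigenvalue has a positive eigenvector.

**(F2)** If $\zeta$ has a continuous density $\rho$ that is log-concave, or a Student density, then

$$F_i(z)=\int_{O_i}\rho(z-u)\,du,\qquad O_i=\{u\in\mathbb R^m_+:u_i=0\}.\tag{3}$$

Integrating a log-concave function over some of its variables gives a log-concave function [17]. Thus $F_i$ is log-concave when $\rho$ is. More generally, if $\rho^{-1/m}$ is convex, then $1/F_i$ is convex by the Borell–Brascamp–Lieb inequality [4, 5].

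## 3 Local characterization of concave points

We begin with smooth distribution functions.

**Assumption 1.** *$F$ is of class $C^3$, and each $1/F_i:\mathbb R^m\to(0,\infty]$ is convex.*

By (F2), this holds for continuous log-concave densities with $F\in C^3$, and for all nondegenerate multivariate Student laws.

**Theorem 1** *Under Assumption 1,*
$$\mathcal C=\{z:\ F(z)>0,\ H(z)\preceq0\}.$$

*Proof.* If $z\in\mathcal C$, then $H(z)\preceq0$ by continuity. If $F(z)$ were zero, then $z$ would minimize $F$ and $\nabla F(z)$ would vanish. Concavity would then force $F\le0$ on $z+\mathbb R^m_+$, which is impossible.

Conversely, let $F(z)>0$ and $H(z)\preceq0$. Every $y\ge z$ is reached by increasing one coordinate at a time, and $F$ stays positive along the way. It therefore suffices to prove that
$$\lambda(t):=\lambda_{\max}\big(H(z+te_i)\big)\le0\qquad(t\ge0).$$

The set $D=\{F_i>0\}$ is open and convex, and $F(z)=\int_{-\infty}^0F_i(z+te_i)\,dt>0$. Hence the numbers $t\ge0$ with $z+te_i\in D$ form an interval $[0,t^*)$, where $0\le t^*\le\infty$. On $D$, the convexity of $1/F_i$ reads

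$$v^T\nabla^2F_i\,v\le\frac{2(v^T\nabla F_i)^2}{F_i}\qquad(v\in\mathbb R^m).\tag{4}$$

The function $\lambda$ is locally Lipschitz. Let $t\in(0,t^*)$ be a point of differentiability, and let $v$ be a unit eigenvector for $\lambda(t)$. The function $s\mapsto\lambda(s)-v^TH(z+se_i)v$ is nonnegative and vanishes at $t$. Since $\partial_iH=\nabla^2F_i$, it follows that $\lambda'(t)=v^T\nabla^2F_i\,v$. Moreover, $v^T\nabla F_i=(Hv)_i=\lambda(t)v_i$. Thus (4) gives

$$\lambda'(t)\le\frac{2\lambda(t)^2}{F_i(z+te_i)}.$$

On each compact subinterval of $[0,t^*)$, the function $\lambda^+=\max\{\lambda,0\}$ therefore satisfies $(\lambda^+)'\le K\lambda^+$ almost everywhere, for some constant $K$. As $\lambda^+(0)=0$, Gronwall's inequality gives $\lambda\le0$ on $[0,t^*)$. If $t^*$ is finite, then also $\lambda(t^*)\le0$.

Finally, a point outside $D$ lies on the boundary of an open half-space on which $F_i=0$. Hence $\nabla^2F_i=0$ at that point. So $H(z+te_i)$ is constant for $t\ge t^*$, which completes the proof. □

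Testing a second-order inequality for the partial derivatives against a top eigenvector is an idea also used in Oppenheim's descent of spectral gaps [16] and in the Bochner method of Shenfeld and van Handel [20]. Here it propagates the sign of the Hessian from one point to all larger points.

For log-concave laws, smoothness can be dropped.

**Theorem 2** *Let $\zeta$ have any log-concave law, possibly without a density. Then $z\in\mathcal C$ if and only if $F$ is concave and not identically zero on $z+[0,\delta]^m$ for some $\delta>0$.*

*Proof.* A nonnegative concave function that is positive somewhere is positive in the interior of its domain. This proves necessity.

For sufficiency, let $U$ be independent of $\zeta$, with a $C^\infty$ log-concave density supported in $[0,1]^m$. Put

$$F^{(k)}(y)=\mathbb E\,F(y+U/k).\tag{5}$$

This is the distribution function of $\zeta-U/k$, which has a smooth log-concave density. So $F^{(k)}$ satisfies Assumption 1. By right continuity, $F^{(k)}\to F$ pointwise.

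For $k\ge2/\delta$, the function $F^{(k)}$ is concave on $z+[0,\delta/2]^m$, and $F^{(k)}(z)>0$. By Theorem 1, it is concave on $z+\mathbb R^m_+$. Let $k\to\infty$. □

## 4 Structural results

### 4.1 Minimal concave points

In one dimension, the minimal concave point of a strictly log-concave density is its mode, that is, the maximizer of $F'$. The multivariate analogue maximizes a weighted geometric mean of the partial derivatives. Let $W=\{w\in\mathbb R^m:w_i>0,\ \sum_iw_i=1\}$ and

$$\Psi_w(z)=\sum_{i=1}^mw_i\log F_i(z).$$

**Theorem 3** *Let $\zeta$ have density $\rho=e^{-V}$, where $V\in C^2(\mathbb R^m)$ and $\nabla^2V\succ0$ everywhere, and let $F\in C^3$. For each $w\in W$, the function $\Psi_w$ is strictly concave and has a unique maximizer $z_w$. The map $w\mapsto z_w$ is a bijection from $W$ onto the set of minimal concave points, and*
$$\mathcal C=\bigcup_{w\in W}\big(z_w+\mathbb R^m_+\big).$$

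*Proof.* As $\rho>0$, all $F_i$ and all off-diagonal entries of $H$ are positive. We first show that

$$v^T\nabla^2\log F_i(z)\,v<0\qquad\text{whenever }v_i\ne0.\tag{6}$$

Take a smooth compactly supported function $\chi\ge0$ with $\chi(z)>0$. For small $\kappa>0$, the function $\rho(y)\big(1+\kappa\chi(y)(y_i-z_i)^2\big)$ is still log-concave. Substituting it for $\rho$ in (3) gives a log-concave function of the form
$$F_i(y)\big(1+\kappa(y_i-z_i)^2a(y)\big),$$
where $a$ is continuous and $a(z)>0$. Second differences of its logarithm at $z$ give $v^T\nabla^2\log F_i(z)v\le-2\kappa a(z)v_i^2$. This proves (6).

By (6), $\Psi_w$ is strictly concave. Also, $F_i(z)$ is at most the $i$-th marginal density at $z_i$, which is bounded and tends to zero as $|z_i|\to\infty$. So $\Psi_w$ has a unique maximizer $z_w$.

Put $v_i=w_i/F_i(z_w)>0$. The condition $\nabla\Psi_w(z_w)=0$ says that $H(z_w)v=0$. By (F1), zero is the largest eigenvalue of $H(z_w)$. Hence $z_w\in\mathcal C$ by Theorem 1.

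Let $d\ge0$ be nonzero. Since $v^T\nabla F_i(z_w)=0$ for every $i$, inequality (6) gives

$$\frac{d}{dt}\Big|_{t=0}v^TH(z_w-td)v=-\sum_id_iF_i(z_w)\,v^T\nabla^2\log F_i(z_w)\,v>0.$$

Thus $z_w-td\notin\mathcal C$ for small $t>0$, and therefore for all $t>0$. So $z_w$ is minimal.

Conversely, let $z$ be a boundary point of $\mathcal C$. By Theorem 1, $\lambda_{\max}(H(z))=0$. By (F1), $H(z)$ has a positive null vector $v$, unique up to scaling. Hence $z=z_w$ for exactly one $w\in W$, namely the one proportional to $(v_iF_i(z))_i$. Minimal points are boundary points, so the map is a bijection.

Finally, let $z\in\mathcal C$. If $z-2t\mathbf 1\in\mathcal C$ with $t>0$, then concavity gives $F(z-t\mathbf 1)\ge F(z)/2$. This fails for large $t$. So the ray $z-t\mathbf 1$ meets the boundary of $\mathcal C$, and $z\ge z_w$ for some $w$. □

For the normal law, the answer has a geometric form.

**Corollary 1** *Let $\zeta\sim N(0,\Sigma)$ with $\Sigma\succ0$, and let*
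$$b_i(z)=\mathbb E[\zeta\mid\zeta\le z,\ \zeta_i=z_i]$$
*be the Gaussian centroid of the $i$-th facet of the orthant below $z$. Then $z$ is a minimal concave point if and only if $\sum_iw_ib_i(z)=0$ for some $w\in W$.*

*Proof.* Differentiating (3) gives $\nabla\log F_i(z)=-\Sigma^{-1}b_i(z)$. Apply Theorem 3. □

### 4.2 Convexity results for PSAA

The set $\mathcal C$ need not be convex, as Section 6.2 shows. Even so, $F$ behaves on it like one concave function. We need two lemmas.

**Lemma 1** *If $F\in C^1$ and $y,y'\in\mathcal C$, then $F(y')\le T_y(y')$.*

*Proof.* Let $u$ be the componentwise maximum of $y$ and $y'$. Concavity above $y$ and above $y'$ gives
$$F(u)\le T_y(u),\qquad F(y')\le F(u)+\nabla F(u)^T(y'-u).$$
If $y'_i\ne u_i$, then $y_i'<u_i=y_i$, and $F_i(u)\ge F_i(y)$ by (F1). Hence
$$F(y')\le T_y(u)+\nabla F(y)^T(y'-u)=T_y(y').\qquad□$$

**Lemma 2** *Under Assumption 1, for every $z$ with $F(z)>0$ there is $y\in\mathcal C$ with $T_y(z)\le F(z)$.*

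*Proof.* Write $y\rightsquigarrow y'$ if
$$y\le y',\qquad\nabla F(y)\le\nabla F(y'),\qquad F(y')-F(y)\le\nabla F(y')^T(y'-y).$$
This relation is reflexive, transitive and closed. It suffices to find $y\in\mathcal C$ with $z\rightsquigarrow y$.

Let $I(y)=\{i:F_i(y)>0\}$. Among the points $z'$ with $z\rightsquigarrow z'$, choose one for which $I=I(z')$ has the largest cardinality. Then $I(y)=I$ whenever $z'\rightsquigarrow y$. Put
$$Y=\{y:\ z'\rightsquigarrow y,\ \ y_j=z'_j\text{ for }j\notin I\}.$$

We claim that $Y$ is compact. Let $y\in Y$ and $i\in I$. We have $F_i\ge F_i(z')$ at $y$. By (F1), the same holds at the point obtained from $y$ by resetting its $i$-th coordinate to $z'_i$. By convexity of $1/F_i$, it holds on the segment between these two points. Integrating along that segment gives $y_i-z_i'\le1/F_i(z')$, which proves the claim.

Let $y$ maximize $\sum_iy_i$ over $Y$. Suppose that $\lambda=\lambda_{\max}(H(y))>0$, and let $v\ge0$ be an eigenvector. For $j\notin I$, the point $y$ minimizes $F_j$, so $\lambda v_j=v^T\nabla F_j(y)=0$.

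Now move from $y$ in the direction $v$. If $v_i>0$, the derivative of $F_i$ at $y$ is $\lambda v_i>0$. If $v_i=0$, then $F_i$ does not decrease, by (F1). Thus all $F_i$ are nondecreasing on a short segment $[y,y+\tau v]$. It follows that $y\rightsquigarrow y+\tau v$ and $y+\tau v\in Y$, contradicting the choice of $y$.

Therefore $H(y)\preceq0$, and $y\in\mathcal C$ by Theorem 1. □

**Theorem 4** *(a) Under Assumption 1, the function*
$$\hat F(z)=\inf_{y\in\mathcal C}T_y(z)\tag{7}$$
*is concave and nondecreasing, and*
$$\hat F\le F\ \text{ on }\mathbb R^m,\qquad\hat F=F\ \text{ on }\mathcal C.\tag{8}$$
*It is the greatest concave function that agrees with $F$ on $\mathcal C$.*

*(b) For every log-concave law, there is a concave nondecreasing function $\hat F:\mathbb R^m\to[-\infty,1]$ satisfying (8).*

*Proof.* (a) As an infimum of nondecreasing affine functions, $\hat F$ is concave and nondecreasing. Lemma 1 gives $\hat F=F$ on $\mathcal C$, and Lemma 2 gives $\hat F\le F$ on $\{F>0\}$. If $F(z)=0$, monotonicity gives
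$$\hat F(z)\le\inf\{F(z+t\mathbf 1):\ t>0,\ F(z+t\mathbf 1)>0\}=0.$$

A concave function that agrees with $F$ on $\mathcal C$ lies below $T_y$ for every interior point $y$ of $\mathcal C$. These points are dense in $\mathcal C$, so the function lies below $\hat F$.

(b) Every concave point of $F$ is a concave point of the function $F^{(k)}$ in (5). Apply (a) to $F^{(k)}$, and take the pointwise lower limit of the resulting minorants as $k\to\infty$. A lower limit of concave nondecreasing functions is concave and nondecreasing, and (8) passes to the limit. □

Whenever Assumption 1 holds, $\hat F$ will mean (7). The region of exactness cannot be enlarged by an open set. Indeed, by Theorems 1 and 2, a concave function can agree with $F$ near a point $z$ with $F(z)>0$ only if $z\in\mathcal C$.

Put $\hat p(x)=\mathbb E\,\hat F(g(x,\xi))$, and consider the problem

$$\min\{f(x):\ \hat p(x)\ge1-\eta,\ x\in X\}.\tag{9}$$

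**Corollary 2** *Let $\zeta$ be log-concave or satisfy Assumption 1. Then (9) is convex, and its feasible points are feasible for (1). Conversely, every feasible point of (1) whose scenario values lie almost surely in $\mathcal C$ is feasible for (9). If one optimal solution of (1) has this property, then (1) and (9) have the same optimal value.*

*Proof.* A concave nondecreasing function of concave functions is concave. The remaining statements follow from (8). □

The condition in [8, Theorem 3] concerns every $x\in X$. Corollary 2 needs a condition at one optimal solution only, and each scenario value may lie above a different minimal concave point.

### 4.3 Extension to convex sets

Let $\mu$ be a log-concave probability measure on $\mathbb R^d$, and let $\mathbb B$ be the closed unit ball. Say that $\mu$ is *locally concave* at a compact convex set $K$ if $\mu(K)>0$ and, for some $\delta>0$,
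$$\mu((1-t)A+tB)\ge(1-t)\mu(A)+t\mu(B)$$
for all $t\in[0,1]$ and all compact convex sets $A,B$ between $K$ and $K+\delta\mathbb B$.

**Theorem 5** *Suppose that $\mu$ is locally concave at each of $K_1,\dots,K_r$. Then, for all compact convex sets $A_k\supseteq K_k$ and all $t_k\ge0$ with sum one,*
$$\mu\Big(\sum_kt_kA_k\Big)\ge\sum_kt_k\,\mu(A_k).$$

*Proof.* Let $u_1,u_2,\dots$ be dense in the unit sphere. For each $m$, put
$$P(z)=\{a:\ u_i^Ta\le z_i,\ i\le m\},\qquad F(z)=\mu(P(z)),\qquad h(A)=\Big(\max_{a\in A}u_i^Ta\Big)_{i\le m}.$$
Then $F$ is the distribution function of a log-concave vector. As $m\to\infty$, the sets $P(h(A))$ decrease to $A$.

Fix a large $m$. For $z$ in a small cube $h(K_k)+[0,\delta']^m$, the polytope $P(z)$ lies between $K_k$ and $K_k+\delta\mathbb B$. Since
$$P((1-t)z+tz')\supseteq(1-t)P(z)+tP(z'),$$
the function $F$ is concave on that cube. By Theorem 2, $h(K_k)$ is a concave point, and hence so is $h(A_k)$. Theorem 4(b) now gives
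$$F\Big(\sum_kt_kh(A_k)\Big)\ge\hat F\Big(\sum_kt_kh(A_k)\Big)\ge\sum_kt_kF(h(A_k))\ge\sum_kt_k\mu(A_k).$$
Since $\sum_kt_kh(A_k)=h(\sum_kt_kA_k)$, letting $m\to\infty$ completes the proof. □

The usual local-to-global arguments of Brunn–Minkowski theory, as in [11], assume a local inequality at every body of an interpolating family. Theorem 5 assumes it only near one body inside each $A_k$.

## 5 Complexity results

### 5.1 Polynomial-time algorithms

**Assumption 2.** *The density of $\zeta$ is $e^{-V}$, where $V\in C^2(\mathbb R^m)$, $\nabla V(0)=0$, and $\sigma I\preceq\nabla^2V\preceq\sigma^{-1}I$ for some $\sigma\in(0,1]$.*

Every nondegenerate normal law satisfies this after a translation. Dominated convergence in (3) shows that $F\in C^3$, so Theorems 1, 3 and 4(a) apply.

We count real arithmetic operations and oracle calls, including evaluations of $V$ and $\nabla V$. All algorithms below are randomized. They succeed with probability at least $1-\beta$, and their time is also polynomial in $\log(1/\beta)$.

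We use one published algorithmic result [1, 13]. A log-concave density on a cube, with Lipschitz logarithm and given by an evaluation oracle up to normalization, can be sampled within total variation $\delta$. The time is polynomial in the dimension, the side length, the Lipschitz constant and $1/\delta$.

**Lemma 3** *Under Assumption 2, for all $i$ and $y$,*

$$-\sigma^{-1}I\preceq\nabla^2\log F_i(y)\preceq-\sigma e_ie_i^T,\tag{10}$$
$$-\frac{2m+\|y\|^2}{\sigma}\le\log F_i(y)\le\frac m\sigma-\frac{\sigma y_i^2}2,\tag{11}$$
$$F_i(y)\le\sigma^{-1/2},\qquad|H_{ii}(y)|\le\sigma^{-1}.\tag{12}$$

*Moreover, $F(y)$, $\nabla F(y)$ and $\nabla\log F_i(y)$ can be estimated within $\delta$ in time polynomial in $m$, $1/\sigma$, $\|y\|$ and $1/\delta$.*

*Proof.* By (3), $F_i(y)e^{\|y\|^2/(2\sigma)}$ is an integral of log-convex functions of $y$, so it is log-convex. The function $F_i(y)e^{\sigma y_i^2/2}$ is log-concave by (F2). This gives (10).

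We have $\sigma\|y\|^2/2\le V(y)-V(0)\le\|y\|^2/(2\sigma)$. Normalization then gives
$$(\sigma/2\pi)^{m/2}\le e^{-V(0)}\le(2\pi\sigma)^{-m/2}.$$
Restricting (3) to a unit cube gives the lower bound in (11). Extending (3) to the whole hyperplane $\{u_i=0\}$ gives the upper bound.

Let $a=\partial_i\log F_i(y)$. By (10),
$$1\ge\int_{\mathbb R}F_i(y+te_i)\,dt\ge F_i(y)\sqrt{2\pi\sigma}\,e^{\sigma a^2/2}.$$
Since $H_{ii}(y)=aF_i(y)$, this implies (12).

Finally,
$$\nabla\log F_i(y)=-\mathbb E[\nabla V(\zeta)\mid\zeta\le y,\ \zeta_i=y_i].$$
By (11) and the Gaussian decay of $e^{-V}$, the conditional law may be truncated to a cube of polynomial size, with negligible effect on this mean. On that cube, $\nabla V$ is polynomially bounded. Sampling and Hoeffding's inequality give the estimate. Sampling $\zeta$ itself gives $F$, and difference quotients give $\nabla F$ by (12). □

**Theorem 6** *Under Assumption 2, the minimal concave point $z_w$ can be computed within $\varepsilon$ in time polynomial in $m$, $1/\sigma$, $1/\varepsilon$ and $1/w_{\min}$, where $w_{\min}=\min_iw_i$.*

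*Proof.* Since $\Psi_w(z_w)\ge\Psi_w(0)$, the bounds (11) give $\|z_w\|^2\le6m/(\sigma^2w_{\min})$. By (10), the map $z\mapsto z+\sigma\nabla\Psi_w(z)$ is a contraction with factor $1-\sigma^2w_{\min}$ and fixed point $z_w$. Iterate it from $0$, estimating each gradient within $\varepsilon\sigma w_{\min}/2$. The accumulated error is at most $\varepsilon/2$. □

The infimum in (7) is a nonconvex problem, and we do not claim to evaluate it. The following effective form of Lemma 2 is enough.

**Lemma 4** *Let Assumption 2 hold, and let $R\ge1$, $\|z\|_\infty\le R$ and $\varepsilon\in(0,1)$. Put $\Lambda=5m^2R/\sigma$. In time polynomial in $\Lambda$ and $1/\varepsilon$, one can find $y\in\mathcal C$ with*
$$\|y-z\|_1\le\Lambda,\qquad T_y(z)\le F(z)+\varepsilon.$$

*Proof.* Put $\delta=\varepsilon\sigma/(6\Lambda^2)$. Let $B(y)$ be the matrix with rows $\nabla\log F_i(y)^T$. Starting from $y=z$, repeat the following steps.

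1. Compute a matrix $\tilde B$ whose entries are within $\delta$ of those of $B(y)$.
2. By linear programming, look for $v\ge0$ with $\sum_iv_i=1$ and $\tilde Bv\ge-\delta\mathbf 1$.
3. If there is none, stop. Otherwise, replace $y$ by $y+\sigma\delta v$.

Assume that all estimates are accurate. Parametrize the resulting polygonal path by $\tau=\|y(\tau)-z\|_1$. At the start of each step, $B(y)v\ge-2\delta\mathbf 1$. By (10), the derivative of each $\log F_i$ is at least $-3\delta$ throughout the step. Hence

$$\tau\mapsto e^{3\delta\tau}F_i(y(\tau))\quad\text{is nondecreasing for every }i.\tag{13}$$

While $\tau\le1/(3\delta)$, this gives $F_i(y(\tau))\ge F_i(z)/e$. Then (11) yields $|y_i(\tau)|\le\sqrt{10m}\,R/\sigma$, and so $\tau\le\Lambda$. Since $\Lambda<1/(3\delta)$, the whole path has length at most $\Lambda$. The procedure therefore stops after at most $\Lambda/(\sigma\delta)$ moves.

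At the final point, no nonzero $v\ge0$ satisfies $B(y)v\ge0$. Equivalently, none satisfies $H(y)v\ge0$. By (F1), $\lambda_{\max}(H(y))<0$. So $y\in\mathcal C$ by Theorem 1.

Integrating along the path, and using (13) and (12), we obtain
$$F(y)-F(z)\le e^{3\delta\Lambda}\nabla F(y)^T(y-z)\le\nabla F(y)^T(y-z)+6\delta\Lambda^2\sigma^{-1/2}.$$
The last term is at most $\varepsilon$. □

**Theorem 7** *Let Assumption 2 hold, and let $R\ge1$. Suppose that $X$ is compact and convex, with diameter at most $R$. Suppose that on $X$ each $g_j(\cdot,\xi)$ is concave, is bounded in absolute value by $R$, and has supergradients of norm at most $R$. Assume oracles that sample $\xi$, return $g$ and such supergradients, and project onto $X$. Then, in time polynomial in $n$, $m$, $R$, $1/\sigma$ and $1/\varepsilon$, one can find $\bar x\in X$ with*

$$p(\bar x)\ge\max_{x\in X}\mathbb E\,\hat F(g(x,\xi))-\varepsilon.\tag{14}$$

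*In particular, $p(\bar x)\ge p(x)-\varepsilon$ for every $x\in X$ whose scenario values lie almost surely in $\mathcal C$.*

*Proof.* By (12), $\hat F$ is $\sigma^{-1/2}$-Lipschitz for the $\ell_1$ norm. Lemma 4 then shows that $-\Lambda\sigma^{-1/2}\le\hat F\le1$ on $[-R,R]^m$. Let $x^*$ attain the maximum in (14).

Start from any $x_1\in X$. At iteration $k$, draw a fresh sample $\xi^k$ and put $z_k=g(x_k,\xi^k)$. Let $y_k$ be the point given by Lemma 4. Compute $c_k\in[0,\sigma^{-1/2}]^m$ with $\|c_k-\nabla F(y_k)\|_1\le\varepsilon/(2R)$. For all $z\in[-R,R]^m$,

$$\hat F(z)\le T_{y_k}(z)\le F(z_k)+c_k^T(z-z_k)+2\varepsilon.$$

Let $s_k$ be the combination, with weights $c_k$, of the supergradients of the $g_j(\cdot,\xi^k)$ at $x_k$. Then $\|s_k\|\le M:=mR\sigma^{-1/2}$. Since $c_k\ge0$,

$$\hat F(g(x^*,\xi^k))\le F(g(x_k,\xi^k))+s_k^T(x^*-x_k)+2\varepsilon.\tag{15}$$

For $k=1,\dots,K$, let $x_{k+1}$ be the projection of $x_k+\alpha s_k$ onto $X$, where $\alpha=R/(M\sqrt K)$. As in [23], summing the inequalities
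$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-2\alpha s_k^T(x^*-x_k)+\alpha^2M^2$$
gives $\sum_ks_k^T(x^*-x_k)\le RM\sqrt K$.

Now average (15) over $k$. By the Azuma–Hoeffding inequality, a polynomial $K$ suffices to obtain, with the required probability,
$$\hat p(x^*)\le\frac1K\sum_{k=1}^Kp(x_k)+3\varepsilon.$$
Estimate every $p(x_k)$ within $\varepsilon$ by sampling, and return the best iterate. It satisfies (14) with $5\varepsilon$ in place of $\varepsilon$. Rescaling $\varepsilon$ and taking a union bound over the polynomially many estimates completes the proof. □

A budget constraint $f(x)\le b$ can be included in $X$. If (9) has a feasible point within this budget, the algorithm returns a point within the budget with $p(\bar x)\ge1-\eta-\varepsilon$.

### 5.2 Hardness for bilinear chance constraints

In this subsection, the law of $\zeta$ is fixed. An *instance* consists of a nonempty rational polytope $X\subseteq[0,1]^n$ and $N$ scenarios, each of which defines a rational linear map $g(\cdot,\hat\xi^t)$.

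We use the hardness of Label Cover [2, 19]. For every $\gamma>0$, there are finite label sets $L_A,L_B$ for which the following problem is NP-hard. The input is a bipartite graph $(A,B,E)$ with a map $\pi_e:L_A\to L_B$ for each edge. A labeling $\ell$ satisfies the edge $e=(a,b)$ if $\pi_e(\ell(a))=\ell(b)$. One must distinguish inputs where some labeling satisfies all edges from inputs where none satisfies more than a fraction $\gamma$ of them.

The next reduction follows the approach to nonconvex maximization over polytopes in [3, 6].

**Lemma 5** *Let $F$ be continuous. Fix $y^0,y^1\in\mathbb Q^m$, a rational $\theta\in(0,1)$ and $\delta>0$, and put $\bar y=(1-\theta)y^0+\theta y^1$. Among instances whose scenario values all lie in $[y^0,y^1]$, it is NP-hard to distinguish the following cases:*

*(i) at some $x\in X$, a fraction $\theta$ of the scenario values equal $y^1$ and the others equal $y^0$;*

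*(ii) $p_N(x)\le F(\bar y)+\delta$ for all $x\in X$.*

*Proof.* Given a Label Cover input, let $X$ consist of families of probability vectors $x_a$ on $L_A$ and $x_b$ on $L_B$ such that, for every edge $e=(a,b)$,
$$x_{b,l}=\sum_{l':\ \pi_e(l')=l}x_{a,l'}\qquad(l\in L_B).$$
If $X$ is empty, no labeling satisfies all edges. In that case, output a trivial instance with constant scenario value $\bar y$.

Write $\theta=q'/q$ with integers $q',q$. The scenarios are the pairs $(e,\omega)$ with $e=(a,b)\in E$ and $\omega\in\{1,\dots,q\}^{L_B}$. Their number is a constant times $|E|$. Define
$$g(x,(e,\omega))=\sum_{l:\ \omega_l\le q'}x_{b,l}\,y^1+\sum_{l:\ \omega_l>q'}x_{b,l}\,y^0.$$
A labeling that satisfies all edges gives a zero-one point of $X$ as in (i).

Suppose instead that no labeling satisfies more than a fraction $\gamma$ of the edges, and let $x\in X$. Label the vertices independently according to $x$. The edge $(a,b)$ is then satisfied with probability $\|x_b\|^2$. So the average of $\|x_b\|^2$ over the edges is at most $\gamma$.

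For a fixed edge and uniformly random $\omega$, the scenario value has mean $\bar y$, and its mean squared distance from $\bar y$ is $\theta(1-\theta)\|y^1-y^0\|^2\|x_b\|^2$. Since $F$ is bounded and continuous, Chebyshev's inequality gives (ii) when $\gamma$ is small enough. □

**Theorem 8** *Let Assumption 1 hold.*

*(a) Let $G:\mathbb R^m\to[-\infty,\infty)$ satisfy $G\ge F$ on $\mathcal C$ and $G(z)>\hat F(z)$ at some $z\in\mathbb Q^m$. Then there are constants $p_*$ and $\varepsilon>0$ for which it is NP-hard to distinguish instances with*
$$\frac1N\sum_tG(g(x,\hat\xi^t))\ge p_*+\varepsilon\quad\text{for some }x\in X$$
*from instances with $\max_Xp_N\le p_*$.*

*(b) Let $F(z)>0$ and $z\notin\mathcal C$. For every neighborhood of $z$, there is $\varepsilon>0$ such that approximating $\max_Xp_N$ within $\varepsilon$ is NP-hard, even when all scenario values lie in that neighborhood.*

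*Proof.* (a) By (7) and continuity, some rational interior point $y$ of $\mathcal C$ satisfies $T_y(z)<G(z)$. For a small rational $\theta>0$, put
$$y^1=z,\qquad y^0=y-\frac{\theta}{1-\theta}(z-y)\in\mathcal C.$$
Then $\bar y=y$, and
$$(1-\theta)G(y^0)+\theta G(y^1)\ge F(y)+\theta\big(G(z)-T_y(z)\big)+o(\theta).$$
Fix $\theta$ so that the left side is at least $F(y)+2\varepsilon$ for some $\varepsilon>0$. Apply Lemma 5 with $\delta=\varepsilon$, and take $p_*=F(y)+\varepsilon$.

(b) By Theorem 1, $H(z)$ has a positive eigenvalue. So every ball around $z$ contains rational points $y^0,y^1$ with
$$\tfrac12\big(F(y^0)+F(y^1)\big)>F\big(\tfrac12(y^0+y^1)\big).$$
Apply Lemma 5 with $\theta=1/2$ and $\delta$ smaller than this gap. □

These instances satisfy the conditions on $X$ and $g$ in Theorem 7, with polynomial $R$. Consider a fixed law that satisfies Assumption 2 and has efficiently computable $V$ and $\nabla V$, such as a normal law. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the function $\hat F$ in (14) cannot be raised at even one rational point.

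## 6 Examples

### 6.1 Exchangeable distributions

Suppose that the law in Theorem 3 is invariant under permutations of the coordinates, and take equal weights. The unique maximizer of $\Psi_w$ then lies on the diagonal. Moreover, $mF_1(t\mathbf 1)$ is the density of $\max_i\zeta_i$. Therefore $t\mathbf 1$ is a concave point if and only if $t$ is at least the mode $t^*$ of $\max_i\zeta_i$. Table 1 lists some cases.

**Table 1** Minimal concave points $t^*\mathbf 1$ on the diagonal

| Distribution | $t^*$ |
|---|---|
| Independent standard normal | root of $t\Phi(t)=(m-1)\phi(t)$ |
| Standard bivariate normal, correlation $r\in(-1,1)$ | root of $t\Phi(st)=s\phi(st)$, where $s=\sqrt{(1-r)/(1+r)}$ |
| Independent standard logistic | $\log m$ |
| Independent standard Gumbel | $\log m$ |

In the first row, $t^*\sim\sqrt{2\log m}$ and $F(t^*\mathbf 1)\to1/e$. Thus $\mathcal C$ is strictly larger than the region given by Ehrhard's inequality.

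In the second row, $t^{*2}=u\phi(u)/\Phi(u)$ with $u=st^*$. The best diagonal threshold valid for all correlations in dimension two is therefore
$$\max_{u>0}\sqrt{u\phi(u)/\Phi(u)}\approx0.543,$$
compared with Prékopa's value $1$.

### 6.2 Uniform distributions

Let $\zeta$ be uniform on $[0,1]^2$. Inside the square, $F(z)=z_1z_2$ is nowhere locally concave. Hence
$$\mathcal C=\{z\ge(1,0)\}\cup\{z\ge(0,1)\},$$
which is not convex. The function $\min\{z_1,1\}+\min\{z_2,1\}-1$ is a concave minorant as in Theorem 4(b).

For a scalar variable uniform on $[L,U]$, the function $\min\{1,(z-L)/(U-L)\}$ used in [8, Theorem 4] is such a minorant. Theorem 4 extends that construction to every log-concave law in every dimension.

## 7 Conclusions

We have shown that the concave points of a log-concave distribution are determined locally, and that the distribution function agrees at all of them with one concave minorant. Under the smoothness and strict convexity conditions of Theorem 3, the minimal concave points solve explicit concave programs. This includes every nondegenerate normal law.

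Under Assumption 2 and with bounded Lipschitz data, the guarantee given by the minorant is attainable by a randomized algorithm, and it is NP-hard to improve pointwise. The running time is polynomial in $R$, $1/\sigma$ and $1/\varepsilon$, rather than in their logarithms. We have not tested the algorithm numerically, and its practical performance remains to be studied.
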